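# Role of Spatial Correlation in Image-Based Tasks: The Separation between CNNs and LCNs Is Logarithmic in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing is often credited with saving a factor of $k$ in samples, where $k$ is the number of patches in an image. Lahoti et al. (2024) proved such a separation between convolutional networks (CNNs) and locally connected networks (LCNs) trained by equivariant algorithms. In their Dynamic Signal Distribution (DSD) task, a signal appears in one random patch of a white background. We show that the factor $k$ depends on this whiteness, and we determine what replaces it.

We give neighbouring background patches a correlation $\rho$ and keep the signal, architectures, loss and equivariance groups. For every fixed small $\rho>0$ and fixed patch dimension, CNNs still need $O(1)$ samples. The best equivariant algorithm for LCNs now needs $\Theta(\sqrt k)$ samples on a line and $\Theta(\log k)$ on a square grid. On a cubic grid with known patch positions it needs $\Theta(1)$. Fully connected networks (FCNs) still need $\Omega(k)$. For two-dimensional images, locality thus gives an exponential advantage, while weight sharing saves only a logarithmic factor. On large images, our LCN bounds are also tight in $\rho$ and in the patch dimension, and polynomial-time algorithms attain them.

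## 1 Introduction

A convolutional layer applies small filters (locality) and uses the same filter at every position (weight sharing). An LCN has only the first property, and an FCN has neither. The larger models can imitate the smaller ones, so a sample complexity separation must restrict the training algorithm. The usual restriction is equivariance, a symmetry that gradient descent inherits from its initialization (Ng, 2004; Li et al., 2021).

Lahoti et al. (2024) used this framework to measure the two biases separately. Their images have $k$ patches of dimension $d$. One random patch contains a signed unit vector, and every pixel carries independent noise of variance $\sigma^2$. At low noise, they show that CNNs need $\tilde O(\sigma^2(k+d))$ samples, while LCNs need $\Omega(k+\sigma^2kd)$. The LCN bound splits the task into $k$ independent problems, because a filter learned at one position says nothing about the filter at another.

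Real backgrounds are spatially correlated. One might expect a weak correlation to change only the constants, since the background carries no information about the label or the signal. However, the background is present at every position of every image. A learner can use it to estimate how the coordinates of adjacent patches are related, and then carry a filter to positions where the signal has never appeared.

We study the simplest version of this effect. The patches form an $m$-dimensional grid, adjacent patches have correlation $\rho$, and all other pairs are independent. Put $n_0=1+\sigma^2d$. Under the low-noise condition (1) below, CNNs need $\Theta(n_0)$ samples and FCNs need $\Omega(k)$, whatever the values of $m$ and $\rho$. For LCNs we obtain the following, where the last three rows assume $k\ge(d/\rho^2)^2$.

| Background | Optimal sample complexity of equivariant LCN training |
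|---|---|
| White ($\rho=0$) | $\Theta(k\,n_0)$ |
| Correlated, $m=1$ | $\Theta(\sqrt{k\,d\,n_0}\,/\rho)$ |
| Correlated, $m=2$ | $\Theta(d\ln k\,/\rho^2)$ |
| Correlated, $m=3$ | $\Theta(d/\rho^2)$ |

The last row holds if $\ln k=O(d)$, as Lahoti et al. assume in their LCN upper bound. It also holds without this condition if equivariance under permutations of the patches is not required.

Our results mark the limits of the original separation in three ways.

1. The factor $k$ survives while $\rho^2=O(d/(kn_0))$. It is lost once $\rho^2$ exceeds this scale by much more than a factor $\ln(kd)$. A correlation tending to zero with the image size is therefore enough to remove it.
2. On two-dimensional images with fixed $\rho$ and $d$, no argument based only on equivariance can give weight sharing an advantage of more than $O(\log k)$.
3. An advantage of order $\log k$ does remain. The lower bound holds for arbitrary predictors, so extra width or depth cannot remove it.

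An electrical network gives the intuition. With $n$ images, each grid edge acts as a resistor of size $d/(n\rho^2)$, and each observed signal connects its position to ground. A filter can be learned where the effective resistance to ground is small. The nearest signal is at distance about $(k/n)^{1/m}$. Resistance grows linearly with distance on a line, logarithmically in the plane, and stays bounded in three dimensions.

Our upper bounds use an explicit alignment algorithm. They determine what equivariant training can achieve, and we do not claim that gradient descent attains them.

## 2 Other Related Works

Wang and Wu (2023) separate the three architectures on white Gaussian inputs. For online SGD with independent inputs, Waber et al. (2026) and Mori and Weber (2026) find that weight sharing saves a factor equal to the number of positions.

The work of Mori and Weber is the closest to ours. They also consider covariances of the form $\Sigma\otimes I_d$, and show in a teacher–student model that correlation can reduce the advantage of weight sharing. Their analysis concerns online SGD with a fixed number of positions. It does not give the scaling in $k$, the role of the spatial dimension, or bounds over all equivariant algorithms.

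Le Roux et al. (2007) recover the layout of pixels from their correlations. Pogodin et al. (2021) equalize the filters of an LCN through lateral connections.

Our tools come from group synchronization and statistical physics. The resistance laws for scalar relative measurements are classical (Barooah and Hespanha, 2007), and Boumal et al. (2014) give Cramér–Rao bounds for rotations. Abbe et al. (2018) show that synchronization is possible on $\mathbb Z^3$ at low noise and impossible for $SO(2)$ on $\mathbb Z^2$; see also Garban and Spencer (2022). We use their path estimator when $m=3$. Block merging, which we use when $m=2$, appears in their treatment of signs. Our lower bounds adapt the slow rotations of Mermin and Wagner (1966) and Pfister (1981).

## 3 Notation

**Vector and Matrix Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The matrix $\operatorname{pol}(A)$ is obtained by setting the nonzero singular values of $A$ to one. In both matrix norms, $\|\operatorname{pol}(A)-I\|\le2\|A-I\|$.

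**Random Matrix Notation:** A random $d\times d$ matrix $Z$ is *isotropic* if $OZO^\top$ has the law of $Z$ for every $O\in O(d)$. Its mean is then a multiple of $I$. Put $\tau(Z)=\mathbb E\operatorname{tr}(Z)/d$ and $\|Z\|_p=\tau(|Z|^p)^{1/p}$, where $|Z|=(Z^\top Z)^{1/2}$. For isotropic $Z$ and a unit vector $w$, we have $\mathbb E\|Zw\|^2=\|Z\|_2^2$.

**Task Notation:** $U\circ P$ and $U\circ S$ denote a distribution and a sample whose inputs have been multiplied by $U$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 Our Setting

### 4.1 Correlated Dynamic Signal Distribution

Let $m\in\{1,2,3\}$, $d\ge2$ and $L\ge2$. Patches are indexed by the grid $V=\{0,\dots,L-1\}^m$, which has $k=L^m$ vertices and adjacency matrix $A$. For $0\le\rho\le1/12$, put
$$\Sigma=I_k+\rho A,\qquad\text{so that}\qquad \tfrac12I\preceq\Sigma\preceq\tfrac32I .$$
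Fix a unit vector $w^\star\in\mathbb R^d$ and $\sigma>0$, and let $\mu_t=e_t\otimes w^\star$. A sample $(x,y)$ from $P=\mathrm{DSD}_\rho$ is generated from independent variables as follows:
$$t\sim\mathrm{Unif}(V),\quad y\sim\mathrm{Unif}\{\pm1\},\quad z\sim\mathcal N(0,\Sigma\otimes I_d),\qquad x=y\mu_t+\sigma z .$$
We write $x^{(u)}$ for the patch at $u$. The case $\rho=0$ is DSD. Changing $\rho$ does not change the joint law of the label and any single patch.

The *low-noise condition* is that $k\ge C$ and
$$\sigma^2\Big(\sqrt{d\ln(kd)}+\ln(kd)\Big)\le c. \tag{1}$$
For large $k\ge d$, it covers the noise levels in the upper bounds of Lahoti et al. Our LCN lower bounds do not need it.

### 4.2 Neural Network Architectures

We use the models of Lahoti et al. Let $\phi_b(s)=(s-b)_+-(-s-b)_+$ with $b\ge0$. All weight vectors have norm at most one.

**FCN:** $f(x)=\sum_{i=1}^k\phi_b(w_i^\top x)$, with $w_i\in\mathbb R^{kd}$.

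**LCN:** $f(x)=\sum_{u\in V}\phi_b(w_u^\top x^{(u)})$, with $w_u\in\mathbb R^d$.

**CNN:** an LCN in which all the $w_u$ are equal.

## 5 Mathematical Background

### 5.1 Technical Definitions

The risk of $f$ is $R(f,P)=\mathbb E(f(x)-y)^2$. An algorithm maps a sample $S$ and independent randomness measurably to a predictor $f_S$. It may know $m,L,d,\sigma,\rho$. Its sample complexity is the least $n\ge1$ for which $\mathbb E R(f_S,P)\le\delta$ when $S\sim P^n$. As in Lahoti et al., $\delta=2.5\times10^{-3}$.

### 5.2 Equivariant Algorithms

An algorithm is *$\mathcal U$-equivariant* if, for every $S$, $x$ and $U\in\mathcal U$, the predictions $f_S(x)$ and $f_{U\circ S}(Ux)$ have the same law. This follows from the iterative definition of Lahoti et al., by their Lemma 5.1.

Let $\mathcal U_1=O(d)^k$ be the block-diagonal group that acts separately on each patch. The groups attached to the architectures are:

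- $\mathcal U_F=O(kd)$ for FCNs;
- $\mathcal U_L$, generated by $\mathcal U_1$ and the permutations of the patches, for LCNs;
- $\mathcal U_C$, generated by $\{I_k\otimes O:O\in O(d)\}$ and the same permutations, for CNNs.

Any LCN algorithm can be *symmetrized*: draw a Haar element $W\in\mathcal U_L$ and return the LCN $x\mapsto f_{W\circ S}(Wx)$. The new algorithm is $\mathcal U_L$-equivariant. It also fits the iterative definition, with $W$ stored in the initial state and acted on by $W\mapsto WU^{-1}$. For an upper bound, it is therefore enough to learn $U\circ P$ for every $U\in\mathcal U_L$. The same applies to $\mathcal U_1$, and to CNNs with $\mathcal U_C$.

### 5.3 Alignment on a Grid

Let $\Lambda=\{-2L,\dots,2L\}^m$, and let $U_u\in O(d)$ be unknown for $u\in\Lambda$. An *$\epsilon$-measurement* supplies a matrix
$$Y_{uv}=U_u\Xi_{uv}U_v^\top=Y_{vu}^\top$$
for each edge of $\Lambda$. The errors $\Xi$ on different edges are i.i.d., orthogonal and isotropic, and $\mathbb E\exp(\|\Xi-I\|^2/\epsilon)\le2$.

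**Theorem 5.1 (Alignment).** *Suppose $\epsilon\le c$, and $\epsilon\ln(kd)\le c$ if $m=2$. For any $u,v\in V$, one can compute from an $\epsilon$-measurement, in polynomial time, a matrix $\hat U_{uv}$ with $\|\hat U_{uv}\|\le1$ such that, for every unit vector $w$,*
$$\mathbb E\|\hat U_{uv}U_vw-U_uw\|^2\le C\epsilon\cdot\begin{cases}|u-v|,&m=1,\\ \ln(kd),&m=2,\\ 1,&m=3.\end{cases}$$

We need constants that do not depend on $d$, so Appendix A gives a complete proof. Running times count real arithmetic and standard matrix operations.

From now on, put
$$N=k(1+\sigma^2d),\qquad H=d/\rho^2 .$$
Here $N$ is the cost of learning every filter separately, and $H$ is the cost of aligning two adjacent patches.

## 6 FCNs vs LCNs Separation Results

We first show that a correlated background greatly helps LCNs, while FCNs still need polynomially many samples.

**Theorem 6.1 (Sketched).** *Equivariant training of FCNs needs $\Omega(k)$ samples. A $\mathcal U_F$-equivariant algorithm with arbitrary predictors needs $\Omega(k^{1/(m+1)})$.*

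*Proof outline.* The $k$ signal vectors are orthonormal. If $n\ll k$, most are nearly orthogonal to the training inputs, and equivariance prevents the neurons from responding to them. For arbitrary predictors, we use a basis in which the background near the test signal is a one-dimensional chain. A slow rotation along the chain reverses the test label and is hard to detect. See Appendix C.1.

**Theorem 6.2 (Sketched).** *A polynomial-time $\mathcal U_L$-equivariant algorithm trains LCNs with $O(\min\{N,n_m\})$ samples, where*
$$n_1=\sqrt{NH}+\rho^{-2}\ln k,\qquad n_2=H\ln(kd),\qquad n_3=H+\rho^{-2}\ln k .$$

*Proof outline.* The signal patch is the patch of largest norm. Cross-covariances of the other patches reveal the grid and give an $\epsilon$-measurement with $\epsilon=O(H/n)$. Theorem 5.1 then carries observed signals to every position. The term $\rho^{-2}\ln k$ pays only for recovering the grid. See Appendix C.2.

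## 7 LCNs vs CNNs Separation Results

We now show how much of the advantage of weight sharing remains. Define
$$\Gamma_1(N,H)=\min\{N,\sqrt{NH}\},\quad \Gamma_2(N,H)=H\ln(1+N/H),\quad \Gamma_3(N,H)=\min\{N,H\},$$
with $\Gamma_m(N,\infty)=N$.

**Theorem 7.1 (Sketched).** *Equivariant training of LCNs needs $\Omega(\Gamma_m(N,H))$ samples. A $\mathcal U_1$-equivariant algorithm with arbitrary predictors needs $\Omega(\Gamma_m(k,\rho^{-2}))$.*

*Proof outline.* Rotate each patch by an angle that decreases slowly with its distance from the test position. The information that the sample carries about this rotation is bounded by the energy of the angle profile in the electrical network of Section 1. If the energy is small compared with $d$, the filter at the test position cannot be aligned with the signal. If it is small compared with one, the test label cannot be predicted reliably by any model. See Appendix D.1.

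**Theorem 7.2 (Sketched).** *The optimal sample complexity of equivariant CNN training is $\Theta(1+\sigma^2d)$.*

*Proof outline.* Average the located signal patches. For the lower bound, rotate all patches by the same angle. See Appendix D.2.

These theorems give the table in Section 1. Indeed, if $k\ge H^2$, then $H\le N$ and $\rho^{-2}\ln k=O(\sqrt{NH})$, and both $\ln(1+N/H)$ and $\ln(kd)$ are $\Theta(\ln k)$. They also locate the crossover: the LCN sample complexity is $\Theta(N)$ when $H=\Omega(N)$, and $o(N)$ when $H\ln(kd)=o(N)$.

## 8 Conclusion And Future Work

The linear advantage of weight sharing on DSD is a property of a nearly white background. With a fixed nearest-neighbour correlation, the advantage is set by the dimension of the grid, and for planar images it is logarithmic.

Several questions remain open. We do not know whether gradient descent on a deeper LCN can exploit the background as our algorithm does. A proof that it cannot would need a property other than equivariance. Near the crossover, our LCN bounds can differ by a logarithmic factor. We have also not determined the exact FCN sample complexity, or treated backgrounds that are anisotropic within a patch.

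## Appendix A: Proof of Theorem 5.1

For each estimator below, $U_u^\top\hat U_{uv}U_v$ is a function of the errors $\Xi$ alone, and this function commutes with simultaneous conjugation. We may therefore take every $U_u=I$ and bound $\|\hat U_{uv}-I\|_2^2$.

The moment assumption gives $\mathbb E\|\Xi-I\|^{2r}\le r!\,\epsilon^r$. By isotropy, $\mathbb E\Xi=\lambda I$, where $2(1-\lambda)=\|\Xi-I\|_2^2\le\epsilon$.

### A.1 The Line

Multiply the measurements along the path from $u$ to $v$. The squared error is $2(1-\lambda^{|u-v|})\le\epsilon|u-v|$.

### A.2 Three Dimensions

Following Abbe et al. (2018), we average over unpredictable paths (Benjamini et al., 1998). The construction below is a dyadic version of that of Häggström and Mossel (1998).

First let $v=u+\ell e_1$, and let $2^h$ be the least power of two that is at least $L$. For $0\le j\le h$ and $a\ge0$, take independent vectors $\xi_{j,a}$ uniform on $\{0,\dots,\lfloor2^{h-j/4}/7\rfloor\}^2$. Define, coordinatewise,
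$$f(i)=\Big\lfloor2^{-h}\sum_{0\le l<i}\ \sum_{j=0}^h\xi_{j,\lfloor l/2^j\rfloor}\Big\rfloor .$$
Since $\sum_j2^{-j/4}<7$, the increments of each coordinate lie in $\{0,1\}$.

The random path $p$ visits $u+(i,\,2f_1(i)-i,\,2f_2(i)-i)$ for $0\le i\le\lfloor\ell/2\rfloor$. Each step uses three edges, in the order $\pm e_2,\pm e_3,e_1$. The path then reaches $v$ along its mirror image, with one central edge if $\ell$ is odd. All such paths lie in $\Lambda$, have the same length $|p|$, and repeat no edge.

Let $f'$ be an independent copy of $f$, with path $p'$. Call $i$ a *meeting* if $\|f(i)-f'(i)\|_\infty\le1$, and let $M\ge1$ count the meetings. Edges can be shared in a step only if it starts at a meeting, so $|p\cap p'|\le7M$.

The interval $[i,i+s)$ contains a dyadic block of length $2^j>s/4$. The vector $\xi_{j,a}$ of that block does not affect $f(0),\dots,f(i)$. Given all other variables, the probability of a meeting at $i+s$ is at most $(21\cdot2^{-3j/4})^2\le Cs^{-3/2}$, which is summable in $s$. Expanding over increasing tuples of meeting times gives, for small $\gamma\ge0$,
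$$\mathbb E(1+\gamma)^M\le(1+\gamma)\sum_{r\ge0}(C\gamma)^r\le1+C'\gamma .$$

Let $Y_p$ be the product along $p$, and put $Z=\lambda^{-|p|}\mathbb E_pY_p$. Then $\mathbb EZ=I$. Integrating out the edges that occur only once gives $\tau(Y_pY_{p'}^\top)\le\lambda^{2|p|-2|p\cap p'|}$. Hence
$$\|Z-I\|_2^2\le\mathbb E\lambda^{-14M}-1\le C\epsilon .$$
Take $\hat U_{uv}=\operatorname{pol}(\mathbb E_pY_p)=\operatorname{pol}(Z)$. For general $u,v$, multiply three such estimators, one per axis. They are contractions, so their errors add in $\|\cdot\|_2$.

The average can be computed by dynamic programming. The part of $p$ over a dyadic interval depends on outside variables only through the unrounded starting position and the sum of the coarser $\xi$'s. Index a table by these two quantities and the unrounded final position, each of which has polynomially many values. In each entry, store the probability-weighted sum of the tensor products of the matrices of that part and of its mirror image. The table of an interval is computed from those of its halves.

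### A.3 The Plane

**Matrix facts.** For an antisymmetric random matrix $Z$, put
$$\Psi(Z)=\ln\tau(e^{iZ})=\ln\tau(\cosh|Z|),\qquad\|Z\|_\psi=\inf\{s>0:\Psi(Z/s)\le\ln2\}.$$
We use Hölder's inequality for the norms $\|\cdot\|_p$ and the following standard facts.

- **(F1)** $\Psi$ is convex, because $\ln\operatorname{tr}\exp$ is convex and averaging preserves log-convexity. Thus $\|\cdot\|_\psi$ is a norm. Replacing $Z$ by $0$ on an event does not increase $\Psi$.
- **(F2)** For independent isotropic $Z,Z'$, the Golden–Thompson inequality gives $\Psi(Z+Z')\le\Psi(Z)+\Psi(Z')$, as in Ahlswede and Winter (2002). Consequently, $\|(Z+Z')/2\|_\psi\le0.8\max(\|Z\|_\psi,\|Z'\|_\psi)$. This uses $\cosh(ax)-1\le a^2(\cosh x-1)$ for $|a|\le1$, and $(1+1.6^{-2})^2<2$.
- **(F3)** $\|Z\|_\psi$ is within constant factors of $\sup_{p\ge1}\|Z\|_p/p$. If $\Psi(tZ)\le vt^2$ for all $t$, then $\|Z\|_p\le C\sqrt{pv}$. These are scalar facts (Vershynin, 2018, Chapter 2) applied to a uniformly chosen eigenvalue of $iZ$.
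- **(F4)** $\Pr(\|Z\|>\eta)\le d\,e^{\Psi(tZ)-t\eta}$ for $t>0$.

**1. Algorithm definition.** Take $h$ as above, and cut $[0,2^h]^2$ along a diagonal. Repeatedly bisect each triangle along the altitude to its hypotenuse, until the legs have length two. The smallest triangles have level $0$, and the two largest have level $j_*=2h-2\le C\ln k$.

The three side midpoints of a level-$0$ triangle are lattice points, which we call its *terminals*. The two leg midpoints are joined to the hypotenuse midpoint by lattice edges that belong to no other level-$0$ triangle. Every lattice point of the square is a terminal or is adjacent to one.

For orthogonal $G,G'$ with $\|G-G'\|<1$, define
$$\operatorname{mid}(G,G')=\exp\big(\tfrac12\log(G'G^\top)\big)\,G .$$
This operation is symmetric, and it commutes with left and right multiplication by orthogonal matrices. The number of terminals on a side of any triangle is a power of two. For matrices indexed by these terminals, define $\operatorname{av}$ recursively as the midpoint of the averages over the two halves.

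Each level-$0$ triangle holds a *frame* at each of its terminals: $G_o=I$ at the hypotenuse midpoint $o$, and $G_u=Y_{uo}$ at the other two. To merge triangles $T,T'$ along a side $s$, compute
$$M_s=\operatorname{av}_{u\in s}\big(G_u'^\top G_u\big)$$
and multiply all frames of $T'$ on the right by $M_s$. Merge siblings level by level, and finally merge the two largest triangles.

Keep one frame at each terminal. At any other vertex $v$, put $G_v=Y_{vu}G_u$ for an adjacent terminal $u$. Return $\hat U_{uv}=G_uG_v^\top$, or $0$ if some midpoint was undefined.

Right-multiplying the initial frames of each level-$0$ triangle by an arbitrary orthogonal matrix changes the final frames only by a common right factor. This justifies the reduction to $U_u=I$.

**2. Error recursions.** For a side $s$ of a triangle $T$, let $F_s=\operatorname{av}_{u\in s}G_u$. We track three quantities.

- $X_T=(\alpha,\beta)$ consists of $\log(F_{\rm leg}F_{\rm hyp}^\top)$ for the two legs.
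- Above level $0$, $\Delta_T=\log(F_{s_2}F_{s_1}^\top)$, where $s_1,s_2$ are the halves of the hypotenuse.
- If triangles $T,T'$ of equal level share a side $s$, its *defect* is $g_s=\log(F'_sM_sF_s^\top)$. It is zero if $s$ has a single terminal.

None of these changes when the frames of one triangle are multiplied on the right by a common matrix.

Let $T$ have children $T_1,T_2$, whose common leg has defect $g$. Write $X_{T_i}=(\alpha_i,\beta_i)$, with $\beta_i$ belonging to the common leg. After the merge, normalize the average over that leg in $T_1$ to $I$. The legs of $T$ then have averages $F_1=e^{-\beta_1}$ and $F_2=e^{-\beta_2}e^g$, and
$$e^{\Delta_T}=e^{\alpha_2}F_2F_1^\top e^{-\alpha_1},\qquad F_{\rm hyp}=e^{\Delta_T/2}e^{\alpha_1}F_1,\qquad X_T=\big(\log(F_1F_{\rm hyp}^\top),\ \log(F_2F_{\rm hyp}^\top)\big). \tag{2}$$

If $s$ is a shared hypotenuse whose halves have defects $g_1,g_2$, then
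$$e^{g_s}=\operatorname{mid}\big(e^{\Delta_{T'}/2}e^{g_1}e^{-\Delta_T/2},\ e^{-\Delta_{T'}/2}e^{g_2}e^{\Delta_T/2}\big). \tag{3}$$
A shared leg above level $0$ is a shared hypotenuse one level lower, so (3) determines every defect. The variables $g_1,g_2$ depend on disjoint sets of edges. The same is true of $X_{T_1},X_{T_2}$ and of $\Delta_T,\Delta_{T'}$.

Formulas (2) and (3) are fixed compositions of convergent series. Each output is thus a power series in the noncommuting inputs, with no constant term, whose coefficients of degree $r$ have absolute sum at most $C^r$. Expanding (2) gives
$$X_T=2^{-1/2}(O_1X_{T_1}+O_2X_{T_2})+Q,\qquad Q=(-g/2,\ g/2)+\text{terms of degree}\ge2, \tag{4}$$
where
$$O_1=-\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad O_2=-\tfrac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}$$
are orthogonal. In (3), the linear part of $g_s$ is $(g_1+g_2)/2$. Its quadratic terms without a defect are multiples of $\Delta_T\Delta_{T'}$ and $\Delta_{T'}\Delta_T$, because $g_s=0$ whenever $g_1=g_2=0$ and one of the two $\Delta$'s vanishes.

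Fix a small constant $\eta$, and analyze the following truncated recursion. At level $0$, put $X_T=0$ unless both edge errors are within $\eta/2$ of $I$. At later levels, compute $\tilde X_T,\Delta_T,\tilde g_s$ from (2) and (3). Obtain $X_T$ and $g_s$ by replacing $\tilde X_T$ or $\tilde g_s$ by zero if one of its matrices has norm above $\eta$.

All these variables are antisymmetric, isotropic, centred, and bounded in norm by $C\eta$. If no truncation occurs, every midpoint is defined and the variables agree with those of the algorithm.

**3. Analysis of the recursions.** For a unit vector $\omega\in\mathbb R^2$, write $X^\omega=\omega_1\alpha+\omega_2\beta$.

**Lemma A.1.** *There are absolute constants $B,C_1,C_2,\eta$ such that, if $\epsilon\ln(kd)$ is small enough, the following hold at every level $j$.*

- (a) *$\|\alpha\|_2^2+\|\beta\|_2^2\le8\epsilon+C_1j\epsilon^2\le9\epsilon$.*
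- (b) *$\Psi(tX_T^\omega)\le20\epsilon t^2$ for all $t$ and $\omega$.*
- (c) *$\|g_s\|_\psi\le B\epsilon$.*
- (d) *$\|\mathbb E[g_s\mid\text{edges of }T]\|_2\le C_2\epsilon^{3/2}$ for either triangle $T$ on $s$.*
- (e) *Each truncation has probability at most $\epsilon^3/k$.*

*Proof.* At level $0$ the defects vanish, and $\|\log\Xi\|\le2\|\Xi-I\|$ on the untruncated event. This gives (a), and also $\mathbb E\|X^\omega\|^{2r}\le r!\,(8\epsilon)^r$, whence $\Psi(tX^\omega)\le4\epsilon t^2$. The truncation probability is at most $4e^{-\eta^2/(4\epsilon)}$, which gives (e).

At each later level, we treat the triangles first and their shared hypotenuses second.

*Remainders.* By induction, the inputs $\alpha_i,\beta_i$ have $p$-norm at most $C\sqrt{p\epsilon}$. Input defects satisfy
$$\|g\|_p\le\min(\eta,CBp\epsilon)\le\sqrt{p\epsilon},$$
provided $\eta\le1/(CB)$. Hence also $\|\Delta_T\|_p\le C\sqrt{p\epsilon}$.

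By Hölder's inequality, the terms of degree at least two in any output have total $p$-norm at most $Cp\epsilon$, with $C$ independent of $B$ and $\eta$. Using (F3), choose $B$ so that their sum has $\psi$-norm at most $B\epsilon/5$. We choose $\eta$ after $B$. In (4), we then have $\|Q^\omega\|_\psi\le\sqrt2(\frac12+\frac15)B\epsilon\le B\epsilon$.

Call a term *negligible* if it has degree at least three, or has degree two and contains a defect. The negligible terms have total $2$-norm at most $C\epsilon^{3/2}$.

*Proof of (a).* The squared $2$-norm of the first term in (4) is the average of those of $X_{T_1}$ and $X_{T_2}$. That of $Q$ is $O(\epsilon^2)$. It remains to bound the cross terms.

Cross terms with $g$ are $O(\epsilon^2)$ by (d), and those with negligible terms are $O(\epsilon^2)$ by Cauchy–Schwarz. Every other cross term is a multiple of $\tau(Z_1Z_2Z_3)$ with $Z_i\in\{\alpha_1,\beta_1,\alpha_2,\beta_2\}$, and these all vanish:

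- If both children occur, one of them contributes a single centred factor that is independent of the other two.
- If only one child occurs, two factors coincide. By cyclicity, the trace is that of a symmetric matrix times an antisymmetric one.

This proves (a), both before and after truncation, since $j\epsilon\le C\epsilon\ln k$ is small.

*Proof of (b).* For $t>0$, let $r_j(t)$ be the supremum of $\Psi(t\tilde X_T^\omega)/(\epsilon t^2)$ over $\omega$ and level-$j$ triangles, with $\tilde X_T=X_T$ at level $0$. Then $r_0\le4$. If $t\le5B$, then $\|t\tilde X_T^\omega\|\le1$ for small $\eta$, and (a) gives $r_j(t)\le9$.

Now suppose $\nu=B\epsilon t\le1/10$. Apply (F1) to (4) with weights $1-\nu$ and $\nu$, and then apply (F2). This gives
$$r_j(t)\le\frac1{1-\nu}\,r_{j-1}\Big(\frac{t}{\sqrt2(1-\nu)}\Big)+\frac Bt .$$
The argument shrinks by a factor of at most $0.8$. Iterate until it is at most $5B$ or the level is zero. The values of $\nu$ sum to at most $1/2$, so the factors $1/(1-\nu)$ have product at most two. The terms $B/t$ sum to at most one. Thus $r_j(t)\le2(9+1)=20$.

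For $t>1/(10B\epsilon)$, truncation gives $\Psi(tX_T^\omega)\le\sqrt2\,\eta t\le20\epsilon t^2$, provided $\eta\le1/B$. This proves (b).

*Proof of (c).* By (F2), $\|\tilde g_s\|_\psi\le0.8B\epsilon+B\epsilon/5=B\epsilon$.

*Proof of (e).* Apply (F4) to the coordinates of $\tilde X_T$ with $t=\eta/(40\epsilon)$, and to $\tilde g_s$ with $t=1/(B\epsilon)$. The truncation probabilities are at most $2de^{-\eta^2/(80\epsilon)}$ and $2de^{-\eta/(B\epsilon)}$. Both are at most $\epsilon^3/k$ when $\epsilon\ln(kd)$ is small.

*Proof of (d).* Condition on the edges of $T$. The conditional means of $g_1$ and $g_2$ are independent and centred, so their average has $2$-norm at most $C_2\epsilon^{3/2}/\sqrt2$. The products of $\Delta_T$ and $\Delta_{T'}$ have conditional mean zero. Negligible terms and truncation contribute at most $C\epsilon^{3/2}$, with $C$ independent of $C_2$. A large $C_2$ closes the induction, and $C_1$ is chosen after $C_2$. ∎

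**4. Error at a vertex.** Let $u$ be a terminal of the level-$0$ triangle $T^0$, whose ancestors are $T^1,\dots,T^{j_*}$. The hypotenuse of $T^{j-1}$ is a leg of $T^j$. When no truncation occurs, we therefore have
$$G_uF_{{\rm hyp}(T^j)}^\top=\Pi_j:=e^{\xi_0}e^{\xi_1}\cdots e^{\xi_j},$$
where $\xi_j$ is a coordinate of $X_{T^j}$, except that $\xi_0$ may be zero. We analyze this product for the truncated variables, and put $\Pi_{-1}=I$. By (a), $\|\Pi_j-\Pi_l\|_2\le3\sqrt\epsilon\,(j-l)$ for $l\le j$.

Unrolling (4) gives $\xi_j=\sum_{l=0}^j\zeta_l+Z$, with
$$\|\zeta_l\|_2\le3\sqrt\epsilon\,2^{-(j-l)/2},\qquad\|Z\|_2\le C\epsilon .$$
Here $\zeta_0$ comes from $T^0$, and $\zeta_l$ comes from the sibling of $T^{l-1}$ for $l\ge1$. The term $Z$ is a geometrically weighted sum of remainders and truncation errors.

Each $\zeta_l$ is centred and independent of $\Pi_{l-1}$. Hence
$$|\tau(\Pi_{j-1}\xi_j)|\le\sum_{l\le j}\|\Pi_{j-1}-\Pi_{l-1}\|_2\,\|\zeta_l\|_2+C\epsilon\le C'\epsilon .$$
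Also $\|e^{\xi_j}-I-\xi_j\|_1\le\|\xi_j\|_2^2/2$. It follows that $|\tau(\Pi_j)-\tau(\Pi_{j-1})|\le C\epsilon$, and so
$$\|\Pi_{j_*}-I\|_2^2=2\big(1-\tau(\Pi_{j_*})\big)\le C\epsilon\ln k .$$

After the last merge, the two averages over the diagonal differ by $e^g$, with $\|g\|_2\le C\epsilon$. A vertex that is not a terminal adds one edge error. By (e), some truncation occurs with probability $O(\epsilon^3)$. The triangle inequality now gives $\|\hat U_{uv}-I\|_2^2\le C\epsilon\ln k$. ∎

## Appendix B: The Cost of a Slow Rotation

Condition on the training labels, the training signal positions $t_1,\dots,t_n$, and the test position $t$. We call these the *design*. For a symmetric $k\times k$ matrix $\Theta$, define
$$\mathcal E(\Theta)=4(n+1)\|[\Theta,\Sigma]\|_F^2+\sigma^{-2}\sum_{i=1}^n\|\Theta e_{t_i}\|^2 .$$
For $\Theta=\operatorname{diag}(\theta)$, this becomes
$$\mathcal E(\Theta)=8(n+1)\rho^2\sum_{\text{edges }uv}(\theta_u-\theta_v)^2+\sigma^{-2}\sum_i\theta_{t_i}^2 . \tag{5}$$
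For a unit vector $a\perp w^\star$, put $J_a=a{w^\star}^\top-w^\star a^\top$ and $W_a(s)=\exp(s\,\Theta\otimes J_a)$. This matrix is orthogonal, and it lies in $\mathcal U_1$ when $\Theta$ is diagonal.

**Lemma B.1.** *Given the design, let $\mathbb P$ be the joint law of the training inputs and one further independent background $\sigma z$. Then $\mathrm{KL}(W_a(s)\circ\mathbb P\,\|\,\mathbb P)\le s^2\mathcal E(\Theta)$.*

*Proof.* Let $K=\Sigma\otimes I_d$ and $K'=W_a(s)KW_a(s)^\top$. Differentiating in $s$ gives
$$\|K'-K\|_F\le\sqrt2\,|s|\,\|[\Theta,\Sigma]\|_F,\qquad\|(W_a(s)-I)\mu_u\|\le|s|\,\|\Theta e_u\| .$$
Both $K$ and $K'$ dominate $I/2$. For one image, the covariance part of the Gaussian divergence is at most its symmetrization,
$$\tfrac12\operatorname{tr}\big(K^{-1}(K'-K)K'^{-1}(K'-K)\big)\le2\|K'-K\|_F^2 .$$
The mean part is at most $\sigma^{-2}$ times the squared shift. Summing over images proves the claim. ∎

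**Lemma B.2.** *Consider a $\mathcal U$-equivariant algorithm with arbitrary predictors. Suppose that, with probability at least $1/2$ over the design, there are $\Theta$ and $a$ with $\Theta e_t=e_t$, $W_a(\pi)\in\mathcal U$ and $\mathcal E(\Theta)\le1/20$. Then the expected risk is at least $1/4$.*

*Proof.* Fix such a design. Let $\mathbb P_\pm$ be the law of the training and test inputs when the test label is $\pm1$. Since $W_a(\pi)\mu_t=-\mu_t$, Lemma B.1 gives
$$\mathrm{KL}(W_a(\pi)\circ\mathbb P_+\,\|\,\mathbb P_-)\le\pi^2/20 .$$
By equivariance, the prediction has the same law under $\mathbb P_+$ and $W_a(\pi)\circ\mathbb P_+$. By Pinsker's inequality, its laws under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/2$. Since $\frac12[(f-1)^2+(f+1)^2]\ge1$ for every real $f$, the conditional risk is at least $1/2$. ∎

For LCNs we gain a factor $d$ by using all $d-1$ directions $a$. The argument is a van Trees (or Bogoliubov) inequality on the group.

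**Lemma B.3.** *Let $\mathcal G$ be a closed subgroup of $\mathcal U_1$, and consider a $\mathcal G$-equivariant algorithm that returns an LCN. Suppose that, with probability at least $1/2$ over the design, there is a diagonal $\Theta$ with $\theta_t=1$, $\mathcal E(\Theta)\le d/20$, and $W_a(s)\in\mathcal G$ for all $a,s$. Then the expected risk exceeds $\delta$.*

*Proof.* Draw $U=\operatorname{Block}(U_u)$ from Haar measure on $\mathcal G$, and train and test on $U\circ P$. By equivariance, this leaves the expected risk unchanged. Let $\hat w_u$ be the learned filters, and put $Z=\langle\hat w_t,U_tw^\star\rangle\in[-1,1]$.

We first relate $Z$ to the risk, as Lahoti et al. do. For symmetric noise $\zeta$, the map $s\mapsto\mathbb E\phi_b(s+\zeta)$ is odd, nondecreasing and $1$-Lipschitz. Given the network, $U$ and $t$, this yields $\mathbb E[yf(x)]\le Z_+$. By Jensen's inequality, the conditional risk is at least $(1-Z_+)^2\ge(1-Z)^2/4$. An expected risk of at most $\delta$ therefore forces $\mathbb EZ\ge1-2\sqrt\delta=0.9$.

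Now fix a design with a suitable $\Theta$, and write $\mathbb E'$ for the conditional expectation. Let $p_U$ be the density of the training inputs. By invariance of Haar measure, for each value of the algorithm's randomness,
$$\iint\langle\hat w_t(S),U_te^{sJ_a}a\rangle\,p_{UW_a(s)}(S)\,dS\,dU$$
does not depend on $s$. We may differentiate under the integral, since the filters are bounded and the Gaussian family is compact and nondegenerate. As $J_aa=-w^\star$, we obtain
$$\mathbb E'Z=\mathbb E'\Big[\langle\hat w_t,U_ta\rangle\ \partial_s\ln p_{UW_a(s)}(S)\big|_{s=0}\Big].$$
The second moment of the score is $\lim_{s\to0}2\,\mathrm{KL}(p_{UW_a(s)}\|p_U)/s^2$, which is at most $2\mathcal E(\Theta)$ by Lemma B.1. Apply Cauchy–Schwarz and sum over an orthonormal basis of $(w^\star)^\perp$. Since $\|\hat w_t\|\le1$,
$$(d-1)(\mathbb E'Z)^2\le2\mathcal E(\Theta)\le d/10 .$$
Thus $\mathbb E'Z\le1/2$ on these designs. It follows that $\mathbb EZ\le3/4<0.9$. ∎

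## Appendix C: FCNs vs LCNs Separation Results

### C.1 FCN Lower Bound

**Theorem 6.1 (Formal).** *Consider a $\mathcal U_F$-equivariant algorithm on $\mathrm{DSD}_\rho$.*

1. *Assume the low-noise condition. If the algorithm returns an FCN with $b\ge10^{-2}$ and $n\le ck$, its expected risk is at least $1/2$.*
2. *For any $\sigma>0$ and any predictors, if $1\le n\le ck^{1/(m+1)}$, its expected risk is at least $1/4$.*

The FCN bound of Lahoti et al. makes the same restriction $b\ge10^{-2}$.

*Proof of part 1.* Fix $S$, and let $\Pi$ project onto the span of its inputs. Let $U$ be Haar among the orthogonal maps that fix this span pointwise. By equivariance, replacing the test input $x$ by $Ux$ preserves the expected risk. For each neuron,
$$|\langle w_i,Ux\rangle|\le\|\Pi\mu_t\|+|\langle w_i,U(I-\Pi)\mu_t\rangle|+\sigma|\langle w_i,Uz\rangle| .$$
The $\mu_t$ are orthonormal, so $\mathbb E_t\|\Pi\mu_t\|^2\le n/k\le c$. Given the network, the other two inner products are centred and sub-Gaussian, with variance proxies $O(1/(kd))$ and $O(\sigma^2)$.

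By Markov's inequality, a union bound and (1), with probability at least $1/2$ all three terms are below $1/300$ for every neuron. The output is then zero and the loss is one.

*Proof of part 2.* Let $r\ge1$ be the largest integer with $(2r)^m\le k/(2n)$. With probability at least $1/2$, no training signal is at graph distance less than $r$ from $t$.

Let $\Pi_j$ project onto $\operatorname{span}(e_t,Ae_t,\dots,A^je_t)$, and put $\Theta=r^{-1}\sum_{j=0}^{r-1}\Pi_j$. Then $\Theta e_t=e_t$, and on the above event $\Theta e_{t_i}=0$ for all $i$.

Let $q_0,q_1,\dots$ be the Gram–Schmidt basis of these nested spaces. Then $(I-\Pi_j)A\Pi_j=b_jq_{j+1}q_j^\top$ with $|b_j|\le6$, where $b_j=0$ once the spaces stop growing. The commutators $[\Pi_j,A]$ are therefore mutually orthogonal in the Frobenius inner product, and
$$\|[\Theta,\Sigma]\|_F^2\le72\rho^2/r\le1/(2r).$$
Hence $\mathcal E(\Theta)\le2(n+1)/r\le1/20$ for small $c$. Lemma B.2 completes the proof. ∎

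### C.2 LCN Upper Bound

**Theorem 6.2 (Formal).** *Assume the low-noise condition, and let $n_m$ be as in Section 6, with $n_m=\infty$ if $\rho=0$. There is a polynomial-time $\mathcal U_L$-equivariant algorithm that, for every $w^\star$, returns an LCN with expected risk at most $\delta$ from $C\min\{N,n_m\}$ samples. If only $\mathcal U_1$-equivariance is required, the terms $\rho^{-2}\ln k$ can be omitted.*

*Proof.* By symmetrization, it suffices to learn after an unknown permutation of the patches and unknown rotations $U_u$.

**1. Accurate filters give low risk.** Set $b=10^{-2}$. For a centred Gaussian $\zeta$ of variance at most one, $\mathbb E\phi_b(\sigma\zeta)^2\le\sigma^2e^{-b^2/(2\sigma^2)}$. By (1), the neurons without signal contribute at most $k\sigma e^{-b^2/(4\sigma^2)}\le\sigma$ in $L^2$. Since $|\phi_b(s)-s|\le b$, the triangle inequality gives
$$\sqrt{\mathbb ER}\le\Big(\frac1k\sum_u\mathbb E\|\hat w_u-U_uw^\star\|^2\Big)^{1/2}+b+2\sigma. \tag{6}$$
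We may assume $\sigma\le0.005$, so it suffices to make the first term at most $0.03$.

We project all filters onto the unit ball, which does not increase their error, and return zero filters if a step cannot be carried out. A failure event of probability $p$ then adds at most $4p$ to the mean squared error.

**2. Locating the signal.** In each image, select the patch of largest norm. We use at most $CN\le C'kd$ images. By Gaussian concentration and a union bound, with probability $1-O(1/k)$ all their patches satisfy
$$\big|\|z^{(u)}\|^2-d\big|\le C\big(\sqrt{d\ln(kd)}+\ln(kd)\big),\qquad|\langle z^{(u)},w^\star\rangle|\le C\sqrt{\ln(kd)} .$$
By (1), every selection is then correct. We may therefore analyze the algorithm that is given the true positions, and count disagreement as a failure.

Put $q=\lceil10^4(1+\sigma^2d)\rceil$. If $N\le n_m$, use $Ckq$ images. At each $u$, average $y_ix_i^{(u)}$ over the first $q$ images whose signal is at $u$. The mean squared error is $\sigma^2d/q\le10^{-4}$. For a given $u$, fewer than $q$ such images occur with probability at most $4/C$, by Chebyshev's inequality. This proves the bound $O(N)$.

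From now on, assume $n_m<N$, which implies $n_m\ge H$. We use a constant number of independent batches. Each has $2n'$ images, where $n'$ is a multiple of $q$ and a sufficiently large constant times $n_m$.

**3. Recovering the grid.** For a batch and a pair $u\ne v$, take the first $n'$ images whose signal is at neither $u$ nor $v$. There are enough such images for every pair and batch, except with probability $Ck^2(8/k)^{n'}=O(1/k)$. Condition on signal positions for which this holds, and compute
$$\hat\Sigma_{uv}=\frac1{n'\rho\sigma^2}\sum_ix_i^{(u)}{x_i^{(v)}}^\top=U_u\big(\mathbf 1_{u\sim v}I+Z_{uv}\big)U_v^\top .$$
The matrix $Z_{uv}$ is isotropic. Apply Bernstein's inequality to its bilinear forms on two $1/4$-nets of the sphere. This gives
$$\Pr(\|Z_{uv}\|\ge s)\le2\cdot81^d\,e^{-cn'\rho^2s^2}\qquad(0<s\le1). \tag{7}$$

Using the first batch, declare $u,v$ adjacent if $\|\hat\Sigma_{uv}\|>1/2$. Since $n'\rho^2\ge C(d+\ln k)$, all decisions are correct with probability $1-O(1/k)$. Distances from the corners then identify the graph with $V$, up to a grid automorphism. Such an automorphism preserves $P$.

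Grid recovery is unnecessary when there is no permutation. It is the only step that uses the term $\rho^{-2}\ln k$.

**4. Building an $\epsilon$-measurement.** Fold $\Lambda$ onto $V$ by repeated reflection in each coordinate, and extend $U_u$ accordingly. Each edge of $V$ has boundedly many preimages. We can therefore colour the edges of $\Lambda$ with boundedly many colours, so that the folded copies of two edges of the same colour have no equal or adjacent endpoints.

Use a fresh batch for each colour, and put $Y_{uv}=\operatorname{pol}(\hat\Sigma_{uv})$ for the folded edge. Nonadjacent background patches are uncorrelated and jointly Gaussian. The errors $\Xi_{uv}=\operatorname{pol}(I+Z_{uv})$ are therefore i.i.d. They are isotropic, and they are almost surely orthogonal because $n'\ge d$.

Finally, $\|\Xi_{uv}-I\|\le2\min(1,\|Z_{uv}\|)$. Integrating (7) shows that we have an $\epsilon$-measurement with $\epsilon=CH/n'$. By the choice of $n'$, Theorem 5.1 applies.

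**5. Carrying the signal.** Split a last batch into $q$ equal groups. For each $u$, select from each group the image whose signal position is nearest to $u$. Writing $(x_i,y_i,t_i)$ for the selected images, let $\hat w_u$ be the projection onto the unit ball of
$$\frac1q\sum_{i=1}^q\hat U_{ut_i}\,y_ix_i^{(t_i)} .$$
Given the measurement and the positions, the noise in this sum is centred and has second moment at most $\sigma^2d/q\le10^{-4}$. By convexity,
$$\mathbb E\|\hat w_u-U_uw^\star\|^2\le10^{-4}+\frac1q\sum_i\mathbb E\|\hat U_{ut_i}U_{t_i}w^\star-U_uw^\star\|^2 .$$
If $m=1$, then $\mathbb E|u-t_i|\le\sum_{j\ge1}(1-j/k)_+^{2n'/q}\le kq/n'$. By Theorem 5.1, the last term above is at most
$$\frac{CHN}{n'^2}\quad(m=1),\qquad\frac{CH\ln(kd)}{n'}\quad(m=2),\qquad\frac{CH}{n'}\quad(m=3).$$
Each is at most $10^{-4}$ by the choice of $n'$. Adding the failure probabilities and applying (6) completes the proof. ∎

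## Appendix D: LCNs vs CNNs Separation Results

### D.1 LCN Lower Bound

**Lemma D.1.** *Let $D\ge1$, $N_D=k(1+\sigma^2D)$ and $H_D=D/\rho^2$. Suppose $1\le n\le c\,\Gamma_m(N_D,H_D)$. With probability at least $1/2$ over the design, there is a diagonal $\Theta$ with $\theta_t=1$ and $\mathcal E(\Theta)\le D/20$.*

*Proof.* Let $r$ be the largest integer with $(2r)^m\le N_D/(160n)$. Since $\Gamma_m\le N_D$, we have $r\ge1$ for small $c$. Define
$$\theta_u=\begin{cases}(1-|u-t|/r)_+,&m=1,\\[2pt] \big(1-\ln(1+\|u-t\|_\infty)/\ln(1+r)\big)_+,&m=2,\\[2pt] \mathbf 1_{u=t},&m=3.\end{cases}$$

Let $M$ count the training signals in the support of $\theta$. Then $\mathbb EM\le n(2r)^m/k$. Since $M$ is an integer,
$$\Pr(M>\sigma^2D/40)\le\frac{\mathbb EM}{\max(1,\sigma^2D/40)}\le\frac{80n(2r)^m}{N_D}\le\frac12 .$$
With probability at least $1/2$, the second term of (5) is therefore at most $D/40$.

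The first term of (5) vanishes if $\rho=0$. Otherwise it is at most $16Dn\,\mathcal D/H_D$, where $\mathcal D=\sum_{uv}(\theta_u-\theta_v)^2$. We show that $n\mathcal D/H_D\le1/640$ for small $c$.

- For $m=1$, we have $\mathcal D\le2/r\le Cn/N_D$ and $n^2\le c^2N_DH_D$.
- For $m=3$, we have $\mathcal D\le6$ and $n\le cH_D$.
- For $m=2$, at most $8(j+1)$ edges join the square shells of radii $j$ and $j+1$. Along each, $\theta$ changes by at most $1/((j+1)\ln(1+r))$. Summing over $j<r$ gives $\mathcal D\le C/\ln(1+r)$. Put $s=N_D/H_D$. Since $\ln(1+s)\le s/\sqrt{1+s}$, we have $N_D/n\ge\sqrt{1+s}/c$. For small $c$, it follows that $\ln(1+r)\ge\frac14\ln(1+s)$. Together with $n\le cH_D\ln(1+s)$, this gives $n\mathcal D\le4CcH_D$. ∎

**Theorem 7.1 (Formal).** *Let $\sigma>0$ and $0\le\rho\le1/12$. Consider any $\mathcal U_1$-equivariant algorithm on $\mathrm{DSD}_\rho$, and in particular any $\mathcal U_L$-equivariant algorithm, with $n\ge1$ samples.*

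1. *If it returns an LCN and $n\le c\,\Gamma_m(N,H)$, its expected risk exceeds $\delta$.*
2. *For any predictors, if $n\le c\,\Gamma_m(k,\rho^{-2})$, its expected risk is at least $1/4$.*

*Proof.* For part 1, apply Lemma D.1 with $D=d$, and then Lemma B.3 with $\mathcal G=\mathcal U_1$. For part 2, note that $\Gamma_m$ is nondecreasing in its first argument. Apply Lemma D.1 with $D=1$, and then Lemma B.2. ∎

### D.2 CNN Upper and Lower Bounds

**Theorem 7.2 (Formal).** *Assume the low-noise condition. The least sample complexity on $\mathrm{DSD}_\rho$ of a $\mathcal U_C$-equivariant algorithm that returns a CNN is $\Theta(1+\sigma^2d)$.*

*Proof.* For the upper bound, locate the signal in $q=\lceil10^4(1+\sigma^2d)\rceil$ images as in Appendix C.2. Average $y_ix_i^{(t_i)}$, project onto the unit ball, and use the result as the shared filter with $b=10^{-2}$. The mean squared error is at most $10^{-4}+O(1/k)$. Inequality (6) and symmetrization give the claim.

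For the lower bound, take $\mathcal G=\{I_k\otimes O:O\in O(d)\}$ and $\Theta=I_k$ in Lemma B.3. Then $\mathcal E(\Theta)=n/\sigma^2$, so the expected risk exceeds $\delta$ whenever $n\le\sigma^2d/20$. Since $n\ge1$, this gives $\Omega(1+\sigma^2d)$. ∎
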